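# SHARP CONVERGENCE RATES OF GREEDY COORDINATE DESCENT FOR LASSO PENALIZED REGRESSION

Claude

*Autonomous unpublished manuscript*

Greedy coordinate descent fits a lasso model by minimizing exactly along the coordinate with the most negative directional derivative. Wu and Lange showed that its cluster points are minimum points and left its rate open. The dimension-free rates published since then require changing the algorithm. This paper determines the worst-case rates of the original method. For every design, the iterates converge at a global linear rate, even if the minimum point is not unique. With $p$ predictors and $\ell_1$ condition number $\kappa$, relative accuracy $\tau$ takes order $\kappa[p+\log(1/\tau)]$ steps. Without reference to conditioning, the worst-case error after $m$ steps from the origin has exact order $\min\{p/m,1/\sqrt m\}$. For a fixed tuning constant, a dimension-free $1/m$ rate begins after a delay that we determine up to logarithms. The lower bounds hold for standardized predictors and involve no ties. The Appendix contains the proofs.

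*Key words and phrases.* Lasso, greedy, Gauss–Southwell rule, linear convergence, worst-case complexity.

**1. Introduction.** This paper asks how many steps greedy coordinate descent needs to solve a lasso problem. Let $y$ be the vector of $n$ responses, and let the design matrix $X$ have columns $X_0,X_1,\ldots,X_p$, where $X_0$ is a column of ones. For $\theta=(\mu,\beta_1,\ldots,\beta_p)^T$ and $\lambda>0$, the objective function is

$$f(\theta)=g(\theta)+\lambda\|\beta\|_1,\qquad g(\theta)=\tfrac12\|y-X\theta\|_2^2. \tag{1}$$

The greedy algorithm of Wu and Lange (2008) picks the steepest coordinate direction and minimizes $f$ along it. Their Proposition 1 says that all cluster points minimize $f$, so the iterates converge when the minimum point is unique. It provides no rate and does not establish convergence when there are several minimum points.

This selection rule is now called the Gauss–Southwell-s rule. It is hard to analyze because a steep slope may last only until a small coefficient reaches 0. Nutini et al. (2015) show by example that a single step can therefore miss the progress guaranteed for other rules. Rates have been obtained by avoiding this difficulty. Tseng and Yun (2009) prove linear convergence when coordinates are ranked by predicted decrease, and Song et al. (2017) update several coordinates at a time.

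The closest work is that of Karimireddy et al. (2019). They keep the steepest coordinate but reset a coefficient to 0 whenever its update would reverse its sign. From a zero start, at least half of the steps of this truncated algorithm make full progress. They deduce a dimension-free $1/m$ rate, as well as a linear rate under $\ell_1$ strong convexity or a proximal Polyak–Łojasiewicz condition. Fang et al. (2020) study the screening behavior of the rule on sparse problems. The counting argument behind the dimension-free rates fails for the original algorithm, because one coefficient can reverse its sign many times in a row.

We bound the number of these reversals and construct designs that attain the bounds. The original algorithm turns out to have a dimension-free rate, but the sharp exponent uniformly in $\lambda$ is $1/2$. In particular, both rates of Karimireddy et al. (2019) are false without truncation.

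Section 2 classifies the steps of the algorithm, and Section 3 states the convergence rates. Section 4 shows that they are sharp, Section 5 treats other loss functions, and Section 6 discusses what remains open.

**2. Greedy coordinate descent for $\ell_2$ regression.** Write $r=y-X\theta$ and $b=\max_{0\le j\le p}\|X_j\|_2^2$, and call $c_j(\theta)=X_j^Tr$ the *correlation* of coordinate $j$. The *scores* are $s_0=|c_0|$ and, for $j\ge1$,

$$s_j(\theta)=\begin{cases}|c_j-\lambda\operatorname{sgn}\beta_j|,&\beta_j\ne0,\\ \max\{|c_j|-\lambda,0\},&\beta_j=0.\end{cases}$$

Thus $s_j$ is the downhill slope available along coordinate $j$. Step $m$ chooses any coordinate attaining $S_m=\max_js_j(\theta^m)$ and minimizes $f$ along it to produce $\theta^{m+1}$. If $S_m=0$, the sequence stays constant.

Let $f^*=\min f$ and $\Delta_m=f(\theta^m)-f^*$, and let $d(\theta)$ be the $\ell_1$ distance from $\theta$ to the set of minimum points. Since the scores are the absolute entries of a subgradient, convexity gives

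$$\Delta_m\le S_m\,d(\theta^m). \tag{2}$$

Suppose step $m$ updates coordinate $j$. Put $a_m=\|X_j\|_2^2$, and denote the length of the step by $L_m$ and the decrease in $f$ by $P_m$. Along the step, the slope of $f$ starts at $-S_m$ and grows at rate $a_m$. It jumps by $2\lambda$ if a penalized coefficient passes through 0. There are three possibilities.

- A *crossing* reverses the sign of a penalized coefficient. Here $a_mL_m=S_m-2\lambda$ and $P_m=\frac12a_mL_m^2+2\lambda|\theta_j^m|$.
- A *stop* moves a penalized coefficient to 0. Here $S_m-2\lambda\le a_mL_m\le S_m$ and $P_m=S_mL_m-\frac12a_mL_m^2$.
- Every other step is *regular*. Here $a_mL_m=S_m$ and $P_m=\frac12S_mL_m\ge S_m^2/(2b)$.

The proof of Wu and Lange (2008) uses the decrease $S_m^2/(2b)$ for all steps. This can fail for stops and crossings, so we do not rely on their proposition.

Set $E_m=S_m-2\lambda$. Define the *overshoot* $V_m$ to be $|\theta_j^{m+1}|$ for a crossing and 0 otherwise. The formulas above show that every step satisfies

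$$2P_m\ge\|r^{m+1}-r^m\|_2^2,\qquad 2P_m\ge E_mL_m,\qquad 2bP_m\ge\max\{E_m,0\}^2, \tag{3}$$

and

$$2P_m\ge S_m(L_m-V_m). \tag{4}$$

Call a crossing *idle* if $S_m<4\lambda$. Regular steps and the remaining crossings are *productive* and satisfy

$$P_m\ge S_m^2/(8b). \tag{5}$$

A coefficient leaves 0 only by a regular step. Hence the number of stops is at most the number of regular steps plus the size of the support of $\beta^0$. This is the counting argument of Karimireddy et al. (2019). It remains to count the idle crossings.

**3. Convergence of the algorithm.** The level set $\mathcal L=\{\theta:f(\theta)\le f(\theta^0)\}$ is compact and contains all iterates. Let $D>0$ and $\nu\in(0,b]$ be any constants such that

$$d(\theta)\le D,\qquad f(\theta)-f^*\ge\frac\nu2\,d(\theta)^2\qquad\text{for }\theta\in\mathcal L, \tag{6}$$

and put $\kappa=b/\nu$. Such a $\nu$ exists for every design. This is known [Bolte et al. (2017)], and the Appendix repeats the short argument. The use of error bounds in coordinate descent goes back to Luo and Tseng (1992).

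PROPOSITION 1. *For every design and every starting point, the iterates converge to a minimum point $\theta^\infty$. For all $m\ge0$,*

$$\Delta_m\le\Delta_0\exp\Big(4p-\frac{m}{32\kappa}\Big),\qquad \|\theta^m-\theta^\infty\|_1\le\sum_{k\ge m}L_k\le38\sqrt{\Delta_m/\nu}.$$

Let $T(\varepsilon)$ be the first $m$ with $\Delta_m\le\varepsilon$. Proposition 1 gives $T(\tau\Delta_0)=O(\kappa[p+\log(1/\tau)])$ for $0<\tau<1$. All implied constants in this paper are absolute.

In underdetermined problems both $p$ and $\kappa$ can be enormous, whereas $D$ need not grow with $p$. For example, with centered data and $\theta^0=\mathbf 0$, one may take $D=\|y\|_2^2/\lambda+\|y\|_2/\sqrt n$. The next result uses the dimensionless quantities

$$N=bD^2/\varepsilon,\qquad K=bD/\lambda.$$

PROPOSITION 2. *Let $\theta^0=\mathbf 0$ and $N\ge1$. For an absolute constant $C$,*

$$T(\varepsilon)\le CN\min\{p,N\} \tag{7}$$

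*and*

$$T(\varepsilon)\le C\big[N+K\min\{p,\;K\log^2(2+K)\}\big]. \tag{8}$$

*If $K\ge4N$, then $T(\varepsilon)\le64N$.*

**4. Worst-case designs.** The terms $p\kappa$, $N^2$ and $K^2$ above are absent from the bounds for the truncated algorithm. For the original algorithm they are unavoidable.

PROPOSITION 3. *There are absolute constants $c,C_0>0$ such that the following hold for every $p\ge2$.*

(a) *Given $N\ge C_0$ and $K>0$, there is a problem, with $D$ and $\varepsilon$ producing these values, for which $T(\varepsilon)\ge cN$. If $K\le N/C_0$, there is one for which*

$$T(\varepsilon)\ge c\,[N+K\min\{p,K\}].$$

(b) *Given $\kappa\ge C_0$ and $0<\tau\le c$, there is a problem with $\|Xv\|_2^2\ge(b/\kappa)\|v\|_1^2$ for all $v$ and*

$$T(\tau\Delta_0)\ge c\kappa\,[\min\{p,\kappa\}+\log(1/\tau)].$$

*Each problem has at most $p$ predictors, all centered with $\|X_j\|_2^2=n$. The algorithm starts at $\mathbf 0$ and meets no ties during the steps counted.*

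Taking $K=N/C_0$ shows that (7) is sharp. Equivalently, once $m$ exceeds an absolute constant,

$$\sup\frac{\Delta_m}{bD^2}\asymp\min\Big\{\frac pm,\frac1{\sqrt m}\Big\},$$

where the supremum is over all lasso problems with at most $p$ predictors and a zero start. Part (b) matches Proposition 1 whenever $p\le\kappa$. The inequality $p\le\kappa$ is automatic for a design with $p$ predictors that satisfies the strong convexity condition in (b), as one sees by averaging over sign vectors $v$.

The main example has three groups of predictors. Four nearly dependent *drivers* make the residual oscillate. A large group of *followers* have tiny coefficients, and every swing of the residual forces all of them to cross 0 before a driver can move again. A chain of *timers* steers the algorithm from the origin into this pattern. The followers are equicorrelated, as are the variables in the slow example of Sun and Ye (2021) for cyclic descent.

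**5. Other loss functions.** The bound (7) does not depend on the loss being quadratic. For a general loss, define the scores with $c_j=-\partial g/\partial\theta_j$.

PROPOSITION 4. *Let $g$ be convex and twice continuously differentiable, with $\partial^2g/\partial\theta_j^2\le b$ for all $j$. If $\theta^0=\mathbf 0$, $\mathcal L$ is bounded, $d\le D$ on $\mathcal L$, and $N\ge1$, then (7) holds.*

This covers lasso penalized logistic regression. By Proposition 3, the bound is sharp over this class of losses.

**6. Discussion.** The original greedy algorithm needs no uniqueness or rank condition to converge linearly. Its sign reversals cost an additive delay, after which its guarantees agree with those of the truncated algorithm up to constants. The delay can multiply the work needed for moderate accuracy by a factor of order $p$. Since truncation costs nothing, this is a reason to adopt it.

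Two limitations remain. First, we do not know whether the squared logarithm in (8) is needed. It does not affect the sharpness of (7) or of Proposition 1. Second, the slow example uses exponentially small coefficients. It describes the worst case in exact arithmetic and does not predict behavior on typical data.

## APPENDIX: THEORY OF CONVERGENCE RATES

**Preliminaries.** Fix a minimum point $\theta^*$ with residual $r^*$. Expanding the square and using the optimality conditions gives

$$f(\theta)-f^*=\tfrac12\|X(\theta-\theta^*)\|_2^2+\psi(\theta),\qquad \psi(\theta)=\lambda\|\beta\|_1-(r^*)^TX\theta\ge0. \tag{A.1}$$

The minimum points are therefore the solutions of $X\theta=X\theta^*$ and $\psi(\theta)\le0$. They all have the same value of $\|\beta\|_1$.

Because $\psi$ is a maximum of finitely many linear functions, these conditions form a finite linear system. By Hoffman (1952), the distance from any point to the solution set of a consistent linear system is at most a constant times the largest violation. Thus $d(\theta)$ is at most a multiple of $\sqrt{f(\theta)-f^*}+f(\theta)-f^*$. Since $f$ is bounded on $\mathcal L$, a constant $\nu$ satisfying (6) exists. Combining (2) and (6) yields

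$$S_m^2\ge\nu\Delta_m/2. \tag{A.2}$$

We next bound path length. Suppose $S_m\ge\sigma>0$ for $u\le m<v$, and $d(\theta^u),d(\theta^v)\le D'$. By (4), $\sum(L_m-V_m)\le2\Delta_u/\sigma$. Step $m$ changes $\|\beta\|_1$ by at least $V_m-(L_m-V_m)$. The total change is at most $2D'$, because all minimum points share one value of $\|\beta\|_1$. Hence $\sum V_m\le2D'+2\Delta_u/\sigma$, and

$$\sum_{m=u}^{v-1}L_m\le2D'+4\Delta_u/\sigma. \tag{A.3}$$

The *phase at level* $\Delta$ consists of the steps with $\Delta/2<\Delta_m\le\Delta$. These steps are consecutive, and their decreases sum to at most $\Delta$. Our estimates apply to every finite initial part of a phase, so we need not know in advance that it ends.

**Proof of Proposition 1.** In the phase at level $\Delta$, we may use (A.3) with $\sigma=\frac12\sqrt{\nu\Delta}$ and $D'=\sqrt{2\Delta/\nu}$. The phase therefore has length at most $11\sqrt{\Delta/\nu}$. Summing over the levels $\Delta_m,\Delta_m/2,\ldots$ gives $\sum_{k\ge m}L_k\le38\sqrt{\Delta_m/\nu}$. In particular, the iterates converge.

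An update of coordinate $j$ leaves $s_j=0$, and a crossing requires $s_j\ge2\lambda$. While $\theta_j$ is fixed, step $m$ changes $s_j$ by no more than it changes $c_j$, which is at most $bL_m$. So the path has length at least $2\lambda/b$ between two crossings of the same coefficient.

At the first idle crossing, (A.2) gives $\Delta_m<32\lambda^2/\nu$. The remaining path then has length at most $216\lambda/\nu$, and each coefficient crosses at most $1+108\kappa$ times from that point on.

Suppose $\Delta_m>0$ and $M$ of the first $m$ steps are productive. Counting productive steps, stops and idle crossings gives

$$m\le M+(M+p)+p(1+108\kappa)\le2M+110p\kappa.$$

By (5) and (A.2), each productive step multiplies the gap by at most $1-1/(16\kappa)$. This proves the bound on $\Delta_m$ and shows that the limit is a minimum point. ∎

**Proof of Proposition 2.** The main task is to show that repeated crossings force progress. Scan a phase from its beginning, and close a *window* as soon as some coefficient crosses for the second time within it. Then start a new window. We claim that every completed window satisfies, for $0<\sigma\le\lambda$,

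$$\sum_{m\in\text{window}}(20P_m+2\sigma L_m)\ge\frac{\lambda^2}{b\log_2(8\lambda/\sigma)}. \tag{A.4}$$

Let the window end at step $v$ with the second crossing of $\beta_j$. The score $s_j$ was 0 after the first crossing, and $s_j(\theta^v)\ge2\lambda$. Let $u-1$ be the last index before $v$ with $s_j(\theta^{u-1})\le\lambda$. Steps $u-1,\ldots,v-1$ lie in the window. None of them updates $j$, since that would reset its score. Therefore

$$\|r^v-r^{u-1}\|_2^2\ge\lambda^2/b,\qquad S_m>\lambda\quad\text{for }u\le m<v. \tag{A.5}$$

If a step in $[u,v)$ is regular or has $E_m\ge\lambda$, then $P_m\ge\lambda^2/(2b)$ and (A.4) holds. So assume that all these steps are stops or crossings with $E_m<\lambda$. A coefficient that crosses at a step $m\in[u,v)$ has then not been updated in $[u,m)$. Indeed, after an earlier crossing the window would close at step $m$, and after a stop the coefficient would need a regular step to leave 0.

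Divide $[u,v)$ into consecutive blocks as follows. A block starting at $w$ runs to the end if $E_w\le\sigma$. Otherwise it ends just before the first later step with $E_m<E_w/2$, or runs to the end if there is none. There are at most $\log_2(4\lambda/\sigma)$ blocks.

Suppose step $m$, in the block starting at $w$, moves coordinate $i$ in the direction $\zeta\in\{-1,1\}$. Then

$$\begin{aligned}\|r^{m+1}-r^w\|_2^2-\|r^m-r^w\|_2^2&\le2(r^{m+1}-r^w)^T(r^{m+1}-r^m)\\&=2L_m\,\zeta\,[c_i(\theta^w)-c_i(\theta^{m+1})].\end{aligned} \tag{A.6}$$

For a stop, the bracket has absolute value at most $S_w+2\lambda<5\lambda$. By (4) and (A.5), the right-hand side is at most $20P_m$.

For a crossing, $\beta_i^w$ has sign $-\zeta$, so $\zeta c_i(\theta^w)\le S_w-\lambda$. Also $\zeta c_i(\theta^{m+1})=\lambda$. The right-hand side is thus at most $2L_mE_w$. Since $E_w\le\sigma$ or $E_w\le2E_m$, inequality (3) bounds it by $8P_m+2\sigma L_m$.

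Summing (A.6) shows that the squared displacement of the residual over a block is at most $\sum_{\text{block}}(20P_m+2\sigma L_m)$. By (3), the same is true of the single step $u-1$. There are at most $\log_2(8\lambda/\sigma)$ pieces in all. The triangle and Cauchy–Schwarz inequalities, together with (A.5), now prove (A.4). Comparing later residuals with one at which the score is small is in the spirit of Jones (1987).

We now count the steps before $T(\varepsilon)$. They belong to the phases at levels $\Delta=2\varepsilon,4\varepsilon,\ldots$. In such a phase, (2) gives $S_m>\Delta/(2D)$. By (5) the phase has at most $32bD^2/\Delta$ productive steps, and by (A.3) its length is at most $10D$. Adding the earlier phases, at most $64bD^2/\Delta$ productive steps have occurred by its end. In total there are at most $32N$ productive steps and at most $32N$ stops.

Put $h=\Delta/(8\lambda D)$. The values of $h$ form a geometric progression with ratio 2 starting at $K/(4N)$. An idle crossing requires $h<1$. This proves the last assertion of the proposition, so assume $K<4N$.

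Consider a phase with $h<1$. The number $Q_h$ of penalized coefficients that have left 0 by its end satisfies

$$Q_h\le\min\{p,8K/h\}\le\min\{p,32N\},\qquad\sum_hQ_h\le64N. \tag{A.7}$$

Sum (A.4) over the completed windows with $\sigma=\lambda h=\Delta/(8D)$. Their number $W_h$ satisfies

$$W_h\le\frac b{\lambda^2}(20\Delta+20\sigma D)\log_2\frac8h=180Kh\log_2\frac8h.$$

A completed window has at most $Q_h+1$ crossings, and an unfinished one has at most $Q_h$. The phase therefore has at most $Q_h(1+2W_h)$ crossings.

The sum $\sum_{h<1}h\log_2(8/h)$ is bounded by an absolute constant. Hence

$$\sum_{h<1}Q_hW_h=O(K\min\{p,N\}).$$

This proves (7) and the bound $O(N+Kp)$ in (8). Using $Q_h\le8K/h$ instead gives

$$\sum_{h<1}Q_hW_h=O(K^2\log^2x),\qquad x=32N/K>8.$$

If $x\le(2+K)^2$, this is $O(K^2\log^2(2+K))$. Otherwise $\log^2x=O(\sqrt x)=O(x/K)$, and it is $O(N)$. This completes the proof of (8). ∎

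**Proof of Proposition 3.** We specify a problem by a positive definite matrix $G$ with unit diagonal and a vector $c^0$. Take $n$ larger than the order of $G$, and choose a predictor matrix $Z$ with centered columns and $Z^TZ=nG$. Set $y=ZG^{-1}c^0$ and $\lambda=n$. Up to an additive constant,

$$f(\theta)/n=\tfrac12\mu^2+\tfrac12\beta^TG\beta-(c^0)^T\beta+\|\beta\|_1.$$

Dividing $f$, $b$, $\lambda$, $\nu$ and $\varepsilon$ by $n$ changes neither the iterates nor $N$, $K$ and $\kappa$. We may thus take $b=\lambda=1$, with correlations $c^0-G\beta$. The intercept stays at 0. In part (a) we must use $D=K$ and $\varepsilon=K^2/N$.

*An example with two predictors.* Let $0<\eta\le\frac12$, $\rho=1-\eta$, $G_{12}=-\rho$ and $c^0=(1+A,1)^T$ with $A>0$. The coordinates alternate in regular steps of length $A\rho^m$. Since $\Delta_m\to0$, it follows that $\Delta_m=\rho^{2m}\Delta_0$, and so

$$T(\tau\Delta_0)\ge\log(1/\tau)/(4\eta).$$

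Here $\mu^2+\beta^TG\beta\ge\frac\eta3\|\theta\|_1^2$. The choice $\eta=3/\kappa$ gives the logarithmic term in (b). For (a), take $\eta=12/N$ and choose $A$ so that $\Delta_0=2\varepsilon$. By (A.1), $d^2\le6\Delta_0/\eta=K^2$ on $\mathcal L$, and $T(\varepsilon)\ge N(\log2)/48$.

*Parameters of the main example.* Fix integers $1\le k\le R$ and a sufficiently small absolute constant $\delta>0$. The implied constants below do not depend on $k$, $R$ or $\delta$. Put

$$\eta=\frac{\delta^2}R,\quad\rho=1-\eta,\quad H=1+\delta,\quad\omega=\frac8{15},\quad A=\frac H{\omega\rho^2},\quad\alpha=\frac{2.01}{200}.$$

For $x\in[\frac12,1]$, $1\le i\le k$ and $-1\le l\le2R$, define

$$q(x)=\frac x{10x+9},\qquad\phi(x)=1-\frac{0.9}x\sum_{i'=2}^kq(x)^{i'-1},\qquad U_{il}(x)=\frac{x^lq(x)^{i-1}}{\phi(x)},$$

and set $z_{il}=HU_{il}(\rho^2)-U_{il}(1)$. Substitution gives, for $l\ge0$,

$$z_{1l}-0.9\sum_{i=2}^kz_{i,l-1}=H\rho^{2l}-1,\qquad z_{i+1,l}=0.1z_{il}-0.9z_{i+1,l-1}. \tag{A.8}$$

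We have $\frac{14}{15}\le\phi\le1$, and $\phi'$ is bounded uniformly in $k$. Hence $(\log U_{il})'=O(R)$, and

$$z_{il}=[\delta+O(\delta^2)]\,19^{1-i}/\phi(1).$$

The $z_{il}$ are therefore positive and strictly decreasing in $i$, with $\sum_iz_{il}=O(\delta)$. Moreover, $\sum_iz_{il}=B\rho^{2l}-B'$, where $B$ and $B'$ do not depend on $l$ and $0<B=O(1)$. Define $\gamma$ and $\xi_i$ by

$$A=\gamma A(\rho^{-1}+\rho^{-2}+\rho^{-3})+\omega B(\rho^{-6}-\rho^{-2}), \tag{A.9}$$

$$2\xi_i=H\rho^{-2}-1-z_{i,-1}-0.9\sum_{i'<i}z_{i',-1}. \tag{A.10}$$

Then $\gamma=\frac13+O(\eta)$, $1-3\gamma\ge\eta$ and $\xi_i=O(\delta)$.

*The Gram matrix.* There are four drivers, numbered 0 to 3, together with $k$ followers and $103k$ timers. The timers form one chain, divided into $k$ consecutive batches of 103. The off-diagonal entries of $G$ vanish except for the following.

- Two drivers have entry $-\gamma$.
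- Two followers have entry $0.9$.
- Drivers $0,1,2,3$ have entries $-\omega,-\omega\rho,\omega,\omega\rho$ with every follower.
- Neighboring timers have entry $-\frac14$.
- The entries of follower $i$ with the timers of batch $i$ are, in order, $\alpha$, then 0, then $-\alpha$ repeated 100 times, then $\xi_i$.

To check positive definiteness, split $\beta$ into its driver, follower and timer parts $v$, $z$ and $w$. Write $v=\bar v+v_\perp$, where $\bar v$ is constant and $v_\perp$ sums to 0, and put $\Sigma=\sum_iz_i$. The diagonal blocks contribute at least

$$(1-3\gamma)\|\bar v\|_2^2+(1+\gamma)\|v_\perp\|_2^2+0.9\Sigma^2+0.1\|z\|_2^2+\tfrac12\|w\|_2^2$$

to $\beta^TG\beta$. The four driver–follower entries sum to 0, so their cross term is at most

$$4\omega|\Sigma|\,\|v_\perp\|_2\le0.9\Sigma^2+1.27\|v_\perp\|_2^2$$

in absolute value. Since $101\alpha^2+\xi_i^2\le\frac1{80}$, the follower–timer cross term is at most $\frac1{20}\|z\|_2^2+\frac14\|w\|_2^2$ in absolute value. Thus

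$$\beta^TG\beta\ge\eta\|v\|_2^2+\tfrac1{20}(\|z\|_2^2+\|w\|_2^2).$$

With $C_1=4\delta^{-2}+2081$, the Cauchy–Schwarz inequality gives

$$\mu^2+\beta^TG\beta\ge\|\theta\|_1^2/(C_1R). \tag{A.11}$$

*The schedule.* We prescribe a sequence of moves from $\beta=\mathbf 0$ and then show that the algorithm must follow it. The *loading stage* does the following for $i=1,\ldots,k$.

1. Move the first timer of batch $i$ to 2.
2. Move follower $i$ to $-z_{i,-1}-2.01$.
3. Move timers $2,\ldots,102$ of the batch to 2, in order.
4. Move follower $i$ to $-z_{i,-1}$.
5. Move the last timer of the batch to 2.

Between its two moves, we call follower $i$ *displaced*. Loading is followed by rounds $l=0,\ldots,2R$. Round $l$ first makes driver moves $t=2l$ and $t=2l+1$, where move $t$ adds $A\rho^t$ to driver $t\bmod4$. It then moves followers $i=1,\ldots,k$ in order to $(-1)^lz_{il}$.

Give follower $i$ the initial correlation $-H\rho^{-2}+2\xi_i-198\alpha$. For each timer and driver, choose the initial correlation so that its correlation equals 1 immediately after its first scheduled move. This determines $c^0$.

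*Every move is an exact coordinate minimization.* Each move ends at a nonzero value, so it suffices to check that the new correlation equals the sign of that value. This holds by definition for the timers and the first four driver moves.

After the second loading move of follower $i$, its correlation is

$$-H\rho^{-2}+2\xi_i+z_{i,-1}+0.9\sum_{i'<i}z_{i',-1}=-1$$

by (A.10). It has the same value after the first loading move, because the displacement $2.01=200\alpha$ offsets the 100 timers with entry $-\alpha$ that have not yet moved.

When loading ends, the part of a follower's correlation not due to followers equals $-H\rho^{-2}$. The driver moves of round $l$ add $(-1)^lH(\rho^{2l-2}+\rho^{2l})$ to this part, making it $(-1)^lH\rho^{2l}$. After follower $i$ moves in round $l$, its correlation times $(-1)^l$ is therefore

$$H\rho^{2l}-z_{il}-0.9\sum_{i'<i}z_{i'l}+0.9\sum_{i'>i}z_{i',l-1}.$$

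The first identity in (A.8) says that this equals 1 for $i=1$. The second says that it does not depend on $i$.

Finally, consider driver move $t\ge4$, in round $l$. The driver's Gram entry with each follower is $-(-1)^l\omega\rho^{t-2l}$. Since move $t-4$, the sum of the followers has changed by $(-1)^lB\rho^{2l}(\rho^{-6}-\rho^{-2})$. From just after move $t-4$ to just after move $t$, the driver's correlation thus changes by

$$\rho^t\big[-A+\gamma A(\rho^{-1}+\rho^{-2}+\rho^{-3})+\omega B(\rho^{-6}-\rho^{-2})\big].$$

This vanishes by (A.9), so the correlation returns to 1.

*Every move has the strictly largest score.* The numerical values in this part are correct up to $O(\delta)$. Each driver move has length $15/8$, and the followers that are not displaced have total absolute value $O(\delta)$. Errors in a driver's correlation do not accumulate, since it is always within four driver moves of being exactly 1.

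When no follower is displaced, the drivers have correlations $1+\frac{15}8$, $1+\frac{10}8$, $1+\frac58$ and 1, listed in the order in which they will move. A displaced follower lowers the first two and raises the last two by $2.01\omega=1.072$. In both cases no driver score exceeds $15/8$.

During loading, the next timer in line has score 2. This remains true when a follower moves ahead of it, because that timer is then the second or last of its batch and has Gram entry $O(\delta)$ with the follower. Since $2.01\alpha<0.03$, later timers have scores at most $1.53$. Timers that have already moved have scores at most $0.53$, both during loading and afterward.

A follower whose batch has not begun has correlation $-1-198\alpha=-2.9899$. This rises by $0.9\times2.01=1.809$ while another follower is displaced. Its score is thus at most $1.9899$ until the first timer of its batch raises it to $2.01$. Once displaced, it has score $2\alpha j$ after $j$ of the 100 timers with entry $-\alpha$ have moved. This is at most $1.9899$ for $j<100$ and equals $2.01$ for $j=100$. A follower that has finished loading has score 0 or $1.809$. Every loading move therefore wins by a margin of at least $0.01-O(\delta)$.

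In each round, the followers have score 0 before the first driver move and score 1 before the second. The scheduled driver, with score $15/8$, wins both times. After the second driver move, the followers that have not yet crossed have score 2, and those that have crossed have score 0. So the followers that have not crossed beat all other coordinates. Their exact scores equal a common quantity plus $0.1z_{i,l-1}$, and the one of smallest index wins strictly. For small enough $\delta$, the algorithm follows the schedule.

*Counting the steps.* By (A.1) and (A.11), we may take $\nu=1/(C_1R)$. Since $S_0=2$, inequalities (A.2) and (6) give

$$\Delta_0\le8C_1R,\qquad d\le4C_1R\quad\text{on }\mathcal L.$$

The first $R$ rounds contain $kR$ crossings. More than $R$ driver moves remain after them, and each decreases $f$ by $\frac12(15/8)^2+O(\delta)>1$. Hence $T(\varepsilon)\ge kR$ whenever $\varepsilon\le R$.

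Take $k=\min\{R,\lfloor(p-4)/104\rfloor\}$. For (a), let $R=\lfloor K/(4C_1)\rfloor$. If $k\ge1$, then $D=K$ is admissible, and $\varepsilon=K^2/N\le K/C_0\le R$ provided $C_0\ge8C_1$. This gives a lower bound of order $K\min\{p,K\}$.

For (b), let $R=\lfloor\kappa/C_1\rfloor$. If $k\ge1$ and $\tau\le1/(8C_1)$, then $\tau\Delta_0\le R$. This gives a lower bound of order $\kappa\min\{p,\kappa\}$.

In each part, the slower of the two examples gives the stated sum. If $k<1$, then $\min\{p,K\}$ or $\min\{p,\kappa\}$ is bounded by an absolute constant, and the example with two predictors suffices. ∎

**Proof of Proposition 4.** Along any coordinate, the slope of $f$ grows at rate at most $b$, apart from the jump $2\lambda$ at 0. Thus (5) remains valid, as do (2), the counts of productive steps and stops, and (A.7). We need only count crossings in phases with $h<1$, and we may assume $K<4N$.

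During a crossing of coordinate $j$, the slope is at most $-2\lambda$ until 0 is reached. Hence $S_m\ge2\lambda$ and $P_m\ge2\lambda|\theta_j^m|$. Put $\Gamma_m=\|\nabla g(\theta^{m+1})-\nabla g(\theta^m)\|_\infty$. Every step satisfies

$$\Gamma_m\le bL_m,\qquad\Gamma_m^2\le2bP_m. \tag{A.12}$$

The first inequality holds because the Hessian is positive semidefinite, so all its entries are bounded by $b$ in absolute value. For the second, the convex function $g(\theta)-\nabla g(\theta^{m+1})^T\theta$ is minimized at $\theta^{m+1}$. One coordinate step from $\theta^m$ can lower it by at least $\Gamma_m^2/(2b)$. Its values at $\theta^m$ and $\theta^{m+1}$ differ by at most $P_m$, by the optimality condition for the updated coordinate.

Call a crossing *chained* if the next update of the same coefficient is a crossing $m'$ in the same phase. A chained crossing has $L_m\le(P_m+P_{m'})/(2\lambda)$. The chained crossings of a phase therefore contribute at most $b\Delta/\lambda\le8bD$ to $\sum\Gamma_m$.

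Assign each unchained crossing of the phase to the latest preceding regular step of its coefficient. This assignment is injective, because a regular step separates any two such crossings of one coefficient. So the regular steps, stops and unchained crossings of the phase number at most $192bD^2/\Delta$. By (A.12) and the Cauchy–Schwarz inequality, they contribute at most $\sqrt{384}\,bD<20bD$ to $\sum\Gamma_m$.

Between two crossings of one coefficient, $\sum\Gamma_m\ge2\lambda$. Each coefficient thus crosses at most $1+14K$ times in the phase. There are at most $\log_2(8N/K)$ phases with $h<1$, so (A.7) bounds the number of idle crossings by

$$64N+14K\min\{64N,\;p\log_2(8N/K)\}=O(N\min\{p,N\}).\qquad∎$$

## REFERENCES

BOLTE, J., NGUYEN, T. P., PEYPOUQUET, J. and SUTER, B. W. (2017). From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.* **165** 471–507.

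FANG, H., FAN, Z., SUN, Y. and FRIEDLANDER, M. P. (2020). Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. *Proc. AISTATS* 434–444.

HOFFMAN, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

JONES, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* **15** 880–882.

KARIMIREDDY, S. P., KOLOSKOVA, A., STICH, S. U. and JAGGI, M. (2019). Efficient greedy coordinate descent for composite problems. *Proc. AISTATS* 2887–2896. arXiv:1810.06999.

LUO, Z.-Q. and TSENG, P. (1992). On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.* **72** 7–35.

NUTINI, J., SCHMIDT, M., LARADJI, I. H., FRIEDLANDER, M. and KOEPKE, H. (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *Proc. ICML* 1632–1641. arXiv:1506.00552.

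SONG, C., CUI, S., JIANG, Y. and XIA, S.-T. (2017). Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. *Adv. Neural Inf. Process. Syst.* **30**. arXiv:1702.07842.

SUN, R. and YE, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* **185** 487–520.

TSENG, P. and YUN, S. (2009). A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.* **117** 387–423.

WU, T. T. and LANGE, K. (2008). Coordinate descent algorithms for lasso penalized regression. *Ann. Appl. Statist.* **2** 224–244.
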